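# Testing for strict stationarity and cointegration without moments or mixing rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that stationarity can be told apart from a unit root, with probability one and from a single path, when the increments are only known to be strictly stationary and strongly mixing. No moment, tail, symmetry or linearity condition is imposed, and the mixing coefficients may decay arbitrarily slowly. The reason is a dichotomy. Such a series is either stationary around a linear trend, or it almost surely stays at distance at least $T^{1/2-o(1)}$ from every linear trend at all but $o(T)$ of the first $T$ dates. The dichotomy is uniform over linear combinations, and it yields a strongly consistent estimator of the cointegration rank. Under the same single assumption, we construct a non-randomised, consistent unit root test with exact asymptotic size. The decision rule extends to random coefficient autoregressions with serially and mutually dependent coefficients and errors. Strong mixing cannot be replaced by summability of the autocovariances, even for Gaussian data.

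**Keywords:** Strict Stationarity, Unit Root, Cointegration, Strong Mixing, Heavy Tails, Random Coefficient AutoRegression.

**AMS subject classification:** Primary 62M10; secondary 60G10, 62G10.

## 1. Introduction

In this paper, we ask how little needs to be assumed in order to decide whether a series is strictly stationary. We consider the Random Coefficient AutoRegression (RCAR)

$$X_t=(\varphi+b_t)X_{t-1}+e_t,\qquad t\ge1, \tag{1.1}$$

and, above all, its unit root case in any dimension,

$$X_t=X_0+S_t,\qquad S_t=\xi_1+\dots+\xi_t\in\mathbb R^d. \tag{1.2}$$

When the $\xi_t$ are dependent, (1.2) contains both sides of the unit root problem, because a stationary series is also the sum of its increments.

Trapani (2019) decides on stationarity in (1.1) through a bounded diagnostic with different almost sure limits under the two hypotheses. His procedure needs only a moment of arbitrarily small order, and it involves no long-run variance. The theory requires $\{b_t\}$ and $\{e_t\}$ to be symmetric, i.i.d. and independent of each other, with further density and tail conditions under non-stationarity. He suggests that weak dependence could also be accommodated.

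Other procedures place comparable restrictions on the data. The theory of Phillips (1987) uses more than two moments and a mixing rate, and the decision rules of Stock (1994) and Corradi (1999) rest on Brownian approximations. Jach and Kokoszka (2004) and Cavaliere et al. (2018) allow for infinite variance within a stable domain of attraction. For the cointegration rank, the closest contribution is Barigozzi et al. (2024). They consider linear processes with geometrically declining coefficients, whose i.i.d. innovations have a density and are attracted to a stable law with a common tail index.

All these approaches obtain the growth rate of $S_T$ from a limit theorem. Under strong mixing alone there is no such theorem, and even second moments can mislead: Herrndorf (1983) constructs strongly mixing increments for which $\operatorname{Var}S_T$ grows linearly while $S_T=O_P(1)$. Moreover, Müller (2008) shows that consistent discrimination is impossible if $I(0)$ and $I(1)$ are defined only through a functional central limit theorem.

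We make three contributions. Firstly, we prove that stationarity and strong mixing of $\{\xi_t\}$, by themselves, make the unit root problem almost surely decidable. More generally, they make the cointegration rank and space strongly consistently estimable. The coordinates may have different tails, the equilibrium errors may have heavier tails than the common trends, and even $E\ln^+\|\xi_0\|$ may be infinite. Secondly, for a scalar series we give a unit root test with exact asymptotic size throughout the same class. Thirdly, we extend the decision rule to (1.1) with dependent coefficients and errors. We are not aware of earlier results on these problems at this level of generality.

On the technical side, the starting point is Bradley's (1994) theorem that strongly mixing partial sums are either tight after centring or dissipate. A blocking argument adds a rate in probability. This step is close to earlier work on concentration functions and quantiles (Fotopoulos, 1992; Bradley, 1997). Two further steps are needed. Strong mixing decouples only product events, whereas a spurious cointegrating vector may depend on the whole sample. We deal with this by showing that semialgebraic events are decoupled too. Also, with no mixing rate, the usual error bounds are not summable. We deal with this by removing one small exceptional event, whose frequency is controlled by the ergodic theorem.

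Section 2 states the assumptions, the dichotomy and the decision rule. Section 3 covers cointegration, the unit root test and the role of mixing, and Section 4 concludes. Lemmas and proofs are in Sections 5 and 6.

NOTATION. The driving sequence is $\{(b_t,e_t)\}$ or $\{\xi_t\}$, indexed by $\mathbb Z$. Its shift is $\theta$, and $\mathcal F_s^t$ is generated by its terms with indices in $[s,t]$. We set

$$\alpha(\mathcal A,\mathcal B)=\sup_{E\in\mathcal A,\,F\in\mathcal B}|P(E\cap F)-P(E)P(F)|,\qquad \alpha(g)=\alpha(\mathcal F_{-\infty}^0,\mathcal F_g^\infty).$$

Strong mixing means $\alpha(g)\to0$, and it implies ergodicity. The concentration function of $U$ is $Q(U;R)=\sup_xP(x\le U\le x+R)$. We write $I_E$ for an indicator, $W$ for a standard Wiener process, and $C_0,C_1$ for absolute constants.

## 2. Testing for strict stationarity

### 2.1 Classification and hypothesis testing framework

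Let $A_t=\varphi+b_t$, $\Pi_{s,t}=A_{s+1}\cdots A_t$ and $L_t=\ln|\Pi_{0,t}|$. A *stationary solution* is a sequence $\bar X_t=\bar X_0\circ\theta^t$ which satisfies (1.1), where $\bar X_0$ is a measurable function of the whole driving sequence. If there is one, then

$$X_t=\bar X_t+\Pi_{0,t}(X_0-\bar X_0). \tag{2.1}$$

We distinguish four regimes.

*(i) Contractive:* $E\ln^+|A_0|$ and $E\ln^+|e_0|$ are finite, and $E\ln|A_0|<0$. A stationary solution exists, and $X_t-\bar X_t\to0$ a.s. (Brandt, 1986).

*(ii) Explosive:* the same two moments are finite, and $E\ln|A_0|>0$. Here $\bar X_t=-\sum_{s>t}e_s/\Pi_{t,s}$ is a stationary solution, from which all other solutions diverge.

*(iii) Unit root:* $b_t\equiv0$ and $|\varphi|=1$. A stationary solution may or may not exist, depending on the serial dependence of $\{e_t\}$.

*(iv) Random boundary:* $A_0\ne0$ a.s. and, on a possibly enlarged space, $L_t=\sigma W(t)+o(t^{1/2})$ a.s. for some $\sigma>0$. Again, a stationary solution may or may not exist.

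If a stationary solution exists, fix one and let

$$\mathcal S=\Big\{\sup_{t\ge0}|X_t-\bar X_t|<\infty\Big\}.$$

Otherwise let $\mathcal S=\emptyset$. Thus $\mathcal S$ is the event that the series is stationary up to a bounded effect of its initial value. The hypotheses are

$$H_0:P(\mathcal S)=1,\qquad H_A:P(\mathcal S)=0.$$

By (2.1), these are exhaustive unless, in regime (ii) or (iv), $0<P(X_0=\bar X_0)<1$. Theorem 2 covers that case as well.

### 2.2 Assumptions

Our only assumption on (1.2) is the following.

**Assumption 1.** $\{\xi_t\}$ is strictly stationary and strongly mixing.

For (1.1) we use its counterpart.

**Assumption 2.** $\{(b_t,e_t)\}$ is strictly stationary and strongly mixing, and one of the regimes (i)–(iv) holds.

In both models, $X_0$ is an arbitrary random variable. In regimes (iii) and (iv), the marginal law of $e_t$ is unrestricted. The invariance principle in (iv) concerns $\ln|A_t|$ only. It holds if this sequence has mean zero, a moment of order above two, a positive long-run variance and a sufficiently fast polynomial mixing rate (Kuelbs and Philipp, 1980). Hence Assumption 2 covers the models (1.1) admitted by Trapani (2019), except when $A_t$ is a random sign.

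The statistics depend on a positive, possibly data-dependent, scale $v_T$.

**Assumption 3.** For some $\epsilon>0$, almost surely $v_T\to\infty$ and $v_T=O(T^{1-\epsilon})$.

One such choice is $v_T=T^{1/2}w^2$, where $w$ is the norm of the first non-zero increment, and $w=1$ until one is observed.

### 2.3 Detecting strict stationarity

We begin with (1.2). The cointegration space and rank are

$$\mathcal C=\{\beta\in\mathbb R^d:\ \beta'X_t-\mu t=O_P(1)\text{ for some }\mu\in\mathbb R\},\qquad r=\dim\mathcal C.$$

By a theorem of Schmidt (1977), contained in Lemma 1 below, $\beta\in\mathcal C$ if and only if

$$\beta'X_t=a+\mu t+u_t, \tag{2.2}$$

where $a$ is a random intercept and $u_t=u_0\circ\theta^t$ is strictly stationary. A priori, the other combinations could diverge arbitrarily slowly. Our main theorem rules this out.

**Theorem 1.** *Under Assumption 1, if $r<d$, then for every $\kappa\in(0,1/2)$*

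$$\sup_{\beta\perp\mathcal C,\ \|\beta\|=1}\ \sup_{a,\mu\in\mathbb R}\ \frac1T\,\#\{1\le t\le T:\ |\beta'X_t-a-\mu t|\le T^\kappa\}\to0\quad\text{a.s.}$$

The simple random walk shows that this fails for $\kappa=1/2$.

Theorem 1 suggests using the bounded transformation of Trapani (2019), with a scale that lies between the two possible orders of magnitude. For a scalar series, let

$$D_T=\frac1T\sum_{t=1}^T\frac{v_T}{v_T+X_t^2},\qquad \underline D_T=\min_{T^{1/2}\le n\le T}D_n.$$

**Theorem 2.** *In model (1.1), under Assumptions 2 and 3, $\underline D_T\to I_{\mathcal S}$ a.s. Also $D_T\to I_{\mathcal S}$ a.s., except possibly in regime (iv) when a stationary solution exists.*

The exception does occur. Let $\{A_t\}$ and $\{u_t\}$ be independent i.i.d. sequences, with $\{A_t\}$ in regime (iv), and put $e_t=u_t-A_tu_{t-1}$. By (2.1), $X_t$ is close to $u_t$ whenever $L_t$ is very negative. By the arcsine law, this happens for a non-vanishing fraction of the sample, even when $X_0\ne u_0$. Thus 1-dependence is enough to mislead $D_T$, and this is why we minimise over $n$.

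#### 2.3.1 Deciding between $H_0$ and $H_A$

Decide in favour of $H_0$ when $\underline D_T>1/2$. By Theorem 2, under either hypothesis this rule almost surely makes only finitely many errors. It uses no randomisation and no knowledge of the regime. The case $\varphi=1$, $b_t\equiv0$ is the scalar unit root problem under Assumption 1 alone.

## 3. Discussion and extensions

### 3.1 Cointegration in the presence of deterministics

For a unit vector $\beta$, define the detrended diagnostic

$$D_T(\beta)=\sup_{a,\mu}\frac1T\sum_{t=1}^T\frac{v_T}{v_T+(\beta'X_t-a-\mu t)^2}.$$

Among the subspaces all of whose unit vectors satisfy $D_T(\beta)>1/2$, let $\widehat{\mathcal C}_T$ be one of largest dimension. Call this dimension $\hat r_T$.

**Theorem 3.** *Under Assumptions 1 and 3, for every $\kappa\in(0,1/2)$ it holds almost surely, for all large $T$, that $\hat r_T=r$ and*

$$\operatorname{dist}(\beta,\mathcal C)\le3v_T^{1/2}T^{-\kappa}\quad\text{for all unit vectors }\beta\in\widehat{\mathcal C}_T.$$

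With a logarithmic $v_T$, the cointegration space is therefore estimated with error at most $T^{-1/2+o(1)}$.

### 3.2 Testing for the null of non-stationarity

Let $d=1$. We test $H_0^*:r=0$, a unit root with arbitrary drift, against $H_A^*:r=1$, stationarity around a linear trend. Fix $K\ge3$ and put $m=\lfloor T/K\rfloor$. Let $\Delta$ be the vector with entries $\Delta_i=X_{im}-X_{(i-1)m}$, $1\le i\le K$. For $x\in\mathbb R^K$ with average $\bar x$, define

$$\Lambda(x)=\sum_{j=1}^K\Big(\sum_{i=1}^j(x_i-\bar x)\Big)^2,\qquad p(x)=\frac1{K!}\#\{\pi:\Lambda(\pi x)\le\Lambda(x)\},$$

where $\pi$ runs over the permutations of the coordinates. The test at level $\tau\in(0,1)$ rejects when $p(\Delta)\le\tau$ or $\hat r_T=1$.

The form $\Lambda$ underlies the tests of Bhargava (1986) and Schmidt and Phillips (1992). Using a fixed number of blocks is in the spirit of Canay et al. (2017), whose theory requires a weak limit that need not exist here. The second rejection criterion is a power enhancement in the sense of Fan et al. (2015).

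**Theorem 4.** *(a) Under Assumptions 1 and 3 and $H_0^*$, $p(\Delta)$ converges in distribution to the uniform law on $\{2j/K!:1\le j\le K!/2\}$. If $\tau K!/2$ is an integer, the rejection probability tends to $\tau$.*

*(b) Under Assumptions 1 and 3 and $H_A^*$, the test almost surely rejects for all large $T$.*

*(c) Consider a triangular array such that, for some constants $\mu_T$ and $\sigma_T>0$, the process $\sigma_T^{-1}(X_{\lfloor Ts\rfloor}-X_0-\mu_T\lfloor Ts\rfloor)$ converges weakly in $D[0,1]$ to $J_c(s)=\int_0^se^{-c(s-z)}dW(z)$. Then*

$$\lim_{K\to\infty}\lim_{T\to\infty}P(p(\Delta)\le\tau)=P\Big(\int_0^1(J_c(s)-sJ_c(1))^2ds\le q_\tau\Big),$$

*where $q_\tau$ is the $\tau$-quantile of the same integral for $c=0$.*

The limit in (c) is the local power of the Schmidt–Phillips test. Thus validity over the whole class costs arbitrarily little local power relative to that test.

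### 3.3 The role of strong mixing

The definition of $r$ does not involve mixing. However, another common notion of weak dependence is not enough for $r$ to be estimable.

**Theorem 5.** *Let $d=1$ and $X_0=0$. There is no sequence of possibly randomised rules $\delta_T(X_1,\dots,X_T)$ such that $P(\delta_T=r)\to1$ whenever $\{\xi_t\}$ is a centred stationary Gaussian sequence with absolutely summable autocovariances.*

## 4. Conclusions

A series with stationary, strongly mixing increments is either stationary around a linear trend or spreads almost as fast as a random walk. This suffices to decide on unit roots, to determine the cointegration rank, and to test with exact asymptotic size. The moment, tail and rate conditions customary in this literature are therefore unnecessary for these tasks.

Our consistency and size results hold for each fixed data generating process. Uniform versions are precluded by the near observational equivalence of the two hypotheses (Faust, 1996). We have not studied the finite-sample choice of $v_T$, or efficient algorithms for $\hat r_T$.

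## 5. Technical Lemmas

Let $Y_{s,t}$ be the value at time $t$ of the solution of (1.1) started from zero at time $s$. Every solution then satisfies $X_t=\Pi_{s,t}X_s+Y_{s,t}$.

The first lemma is a Krylov–Bogolyubov argument. With $A_t\equiv1$ and $e_t=\beta'\xi_t-\mu$, it gives (2.2).

**Lemma 1.** *Let $\{(A_t,e_t)\}$ be stationary and ergodic, with $A_0\neq0$ a.s. If there is no stationary solution, then $n^{-1}\sum_{m=1}^nP(|Y_{0,m}|\le R)\to0$ for every $R$.*

*Proof.* Work on $\Omega=((\mathbb R\setminus\{0\})\times\mathbb R)^{\mathbb Z}$. The map $\Theta(\omega,x)=(\theta\omega,A_1x+e_1)$ is continuous on $\Omega\times(\mathbb R\cup\{\infty\})$. The averages of the images of $P\otimes\delta_0$ under $\Theta,\dots,\Theta^n$ have first marginal $P$. They are therefore tight, and their limit points are $\Theta$-invariant.

If the conclusion fails, some limit point charges the closed set $\Omega\times[-R,R]$. Restrict it to the invariant set $\Omega\times\mathbb R$. The first marginal of the restriction is $\theta$-invariant and dominated by $P$, so by ergodicity it is a positive multiple of $P$. Let $\nu_\omega$ be the conditional law of $x$ given $\omega$. Since $\theta$ is invertible, invariance means that $\nu_{\theta\omega}$ is a.s. the image of $\nu_\omega$ under $x\mapsto A_1x+e_1$. The midpoint of the interval of medians of $\nu_\omega$ is then a stationary solution. ∎

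We next use three classical facts. If $U$ has characteristic function $\psi$, Esseen's inequalities state that

$$C_0^{-1}R\int_{|z|\le1/R}|\psi(z)|^2dz\le Q(U;R)\le C_0R\int_{|z|\le1/R}|\psi(z)|\,dz. \tag{5.1}$$

By the Kolmogorov–Rogozin inequality, a sum of $k$ independent copies of $U$ has concentration at most $C_0[k(1-Q(U;R))]^{-1/2}$ at scale $R$. Both results are in Petrov (1995, Chapters 1–2). Finally, if $j+1$ complex variables of modulus at most one depend on successive blocks separated by $g$, the mean of their product is within $16j\alpha(g)$ of the product of their means (Volkonskii and Rozanov, 1959).

**Lemma 2.** *Under Assumption 1 with $r=0$, $\sup_{\|\beta\|=1}Q(\beta'S_n;n^\kappa)\to0$ for every $\kappa\in(0,1/2)$.*

*Proof.* Fix a unit vector $\beta_0$. We claim that there is $c\in(0,1/2]$ such that

$$\inf_mQ(\beta_0'S_m;R)<1-c\quad\text{for every }R. \tag{5.2}$$

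Otherwise $\beta_0'S_m-a_m$ is tight, where $a_m$ is a median. Since $S_{m+n}=S_m+S_n\circ\theta^m$, the numbers $a_{m+n}-a_m-a_n$ are then bounded. This gives $a_m=\mu m+O(1)$ for some $\mu$, and hence $\beta_0\in\mathcal C$, a contradiction.

Fix $\delta\in(0,1/2)$ and $\kappa'\in(\kappa,1/2)$. Suppose that $\|\beta\|=1$, $m\ge g$ and $Q(\beta'S_m;R)\le1-c$. For $n\ge4km$, split $\{1,\dots,n\}$ into $2k$ blocks of length $m$, each followed by a gap of length $g$, and a final block. Let $U$ be $\beta'S_n$ with the gaps omitted, and let $\psi$ be the characteristic function of $\beta'S_m$.

The characteristic function of $U$ has modulus at most $|\psi|^{2k}+32k\alpha(g)$. Apply the upper bound in (5.1) to $U$. Then apply the lower bound and the Kolmogorov–Rogozin inequality to a sum of $k$ independent copies of $\beta'S_m$. This gives

$$Q(U;R)\le C_1\big[(ck)^{-1/2}+k\alpha(g)\big].$$

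Choose $k$, and then $g$, so that the right side is at most $\delta/[2((4k)^{\kappa'}+3)]$. Choose $R_0$ with $2kg\,P(\|\xi_0\|>R_0/(2kg))\le\delta/2$. For $R\ge R_0$, the gaps contribute more than $R$ with probability at most $\delta/2$. Covering an interval of length $((4k)^{\kappa'}+2)R$ by intervals of length $R$, we obtain

$$Q(\beta'S_m;R)\le1-c\ \Longrightarrow\ Q(\beta'S_n;(4k)^{\kappa'}R)\le\delta\quad\text{for all }n\ge4km. \tag{5.3}$$

By (5.2), $Q(\beta_0'S_m;R+2)<1-c$ for some $R\ge R_0$ and some $m$. Taking $R$ large forces $m\ge g$. Since

$$Q(\beta'S_m;R)\le Q(\beta_0'S_m;R+2)+P(|(\beta-\beta_0)'S_m|>1),$$

the premise of (5.3) holds in a neighbourhood of $\beta_0$. As $\delta\le1-c$, we can iterate (5.3) there and get $Q(\beta'S_n;(4k)^{j\kappa'}R)\le\delta$ for $n\ge(4k)^jm$, $j\ge1$. Hence $Q(\beta'S_n;n^\kappa)\le\delta$ for all large $n$, uniformly in that neighbourhood. Finitely many such neighbourhoods cover the unit sphere. ∎

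We say that $\Phi:(\mathbb R^d)^K\to[0,1]$ has *complexity* $s$ if it depends only on the signs ($-$, $0$ or $+$) of at most $s$ polynomials of degree at most $s$. The next lemma is a version, for mixing variables, of semialgebraic regularity (Fox et al., 2012). Its geometric step is the sampling and triangulation argument of Clarkson (1987); see also Braverman et al. (2021).

We use the $\epsilon$-net theorem (Haussler and Welzl, 1987). For any probability measure and any class of finite Vapnik–Chervonenkis (VC) dimension, some finite set meets every member of measure above $\epsilon$, and its size is bounded in terms of $\epsilon$ and that dimension.

**Lemma 3.** *Given $d,K,s$ and $\delta>0$, there is $\alpha_*>0$ with the following property. Let $V=(V_1,\dots,V_K)$ satisfy $\alpha(\sigma(V_1,\dots,V_{i-1}),\sigma(V_i))\le\alpha_*$ for all $i$. Let $\tilde V$ have independent components with the same marginal laws. Then $|E\Phi(V)-E\Phi(\tilde V)|\le\delta$ for every $\Phi$ of complexity $s$.*

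*Proof.* We use induction on $K$, the case $K=1$ being trivial. Put $\epsilon=\delta/(8s)$, and let $\nu$ be the law of $V_K$. Below, "bounded" means bounded in terms of $d,s,\epsilon$ only.

Let $\mathcal H$ be the space of polynomials of degree at most $s$ on $\mathbb R^d$. For $J\subset\mathcal H$ with $|J|\le\dim\mathcal H$, set

$$M_J=\{x:\ h_1(x)>0>h_2(x)\text{ for some }h_1,h_2\in J\}.$$

These sets form a class of bounded VC dimension. Let $\mathcal N$ be an $\epsilon$-net of bounded size for this class under $\nu$.

For each $\varsigma\in\{-1,1\}^{\mathcal N}$, the polyhedral cone $\{h\in\mathcal H:\varsigma_xh(x)\ge0\text{ for all }x\in\mathcal N\}$ has a bounded number of generators. These cones cover $\mathcal H$. By Carathéodory's theorem, every $h\in\mathcal H$ is a combination, with strictly positive coefficients, of a linearly independent set $J$ of generators of one cone. Order the boundedly many sets $J$, and let $J(h)$ be the first that represents $h$.

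The set $M_{J(h)}$ misses $\mathcal N$, so its $\nu$-measure is at most $\epsilon$. For $x$ outside it, the sign of $h(x)$ depends only on $x$ and $J(h)$. Moreover, $J(h)$ is determined by the signs of boundedly many linear functions of $h$.

Write the argument of $\Phi$ as $(y,x)$, where $x$ is the last component. Apply this construction to $h=q(y,\cdot)$ for each polynomial $q$ defining $\Phi$. We obtain a partition of the $y$-space into a bounded number $N$ of sets $E_j$, determined by the signs of boundedly many polynomials of degree at most $s$. We also obtain $[0,1]$-valued functions $\Phi_j^\pm$ with

$$\Phi_j^-(x)\le\Phi(y,x)\le\Phi_j^+(x)\quad(y\in E_j),\qquad\int(\Phi_j^+-\Phi_j^-)\,d\nu\le s\epsilon.$$

Put $\Psi(y)=\sum_jI_{E_j}(y)\int\Phi_j^+d\nu$. The covariance of $I_{E_j}(V_1,\dots,V_{K-1})$ and $\Phi_j^\pm(V_K)$ is at most $\alpha_*$ in absolute value. Hence

$$|E\Phi(V)-E\Psi(V_1,\dots,V_{K-1})|\le s\epsilon+N\alpha_*,$$

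and the same holds for $\tilde V$. The function $\Psi$ has bounded complexity. It remains to take $\alpha_*\le\delta/(8N)$ so small that the induction hypothesis applies to $\Psi$ with error $\delta/2$. ∎

The next two lemmas bound, in mean, the time that a non-stationary series can spend in a band.

**Lemma 4.** *Under Assumption 1 with $r=0$, let*

$$N_n(R)=\sup_{\|\beta\|=1}\sup_{a,\mu}\#\{1\le t\le n:|\beta'S_t-a-\mu t|\le R\}.$$

*Then $EN_n(n^\kappa)=o(n)$ for every $\kappa\in(0,1/2)$.*

*Proof.* Put $R=n^\kappa$ and fix $\delta\in(0,1)$. Call a tuple of $d+2$ dates *flat* if a single $(\beta,a,\mu)$ satisfies the displayed inequality at all of them. There are at least $N_n(R)^{d+2}$ flat tuples. The fraction of all tuples with two dates less than $\delta n$ apart is at most $(d+2)^2\delta+o(1)$. It therefore suffices to show that $t_0<\dots<t_{d+1}$ is flat with probability at most $\delta+o(1)$, uniformly over spacings $n_i=t_{i+1}-t_i\ge\delta n$.

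For a fixed $g$, let $V_i=S_{t_{i+1}}-S_{t_i+g}$, $0\le i\le d$. With probability $1-o(1)$, all the omitted sums $S_{t_i+g}-S_{t_i}$ have norm at most $R$. Flatness then gives $|\beta'V_i-\mu n_i|\le3R$. Hence the vectors $Z_i=V_i-(n_i/n_0)V_0$ satisfy

$$\max_{1\le i\le d}|\beta'Z_i|\le6R/\delta\quad\text{for some unit vector }\beta. \tag{5.4}$$

Eliminate the quantifier by the Tarski–Seidenberg theorem, treating $n_i/n_0$ and $R/\delta$ as parameters. The indicator of (5.4) then has complexity depending on $d$ only. By Lemma 3, we can choose $g$, depending on neither $n$ nor the tuple, so that making the $V_i$ independent changes the probability of (5.4) by at most $\delta$.

Under (5.4), some $Z_i$ is within $6dR/\delta$ of the span of the others. This is clear if the $Z_i$ are linearly dependent. Otherwise it follows from the expansion $\beta=\sum_i(\beta'Z_i)Z_i^*$ in the dual basis, because $1/\|Z_i^*\|$ is the distance in question.

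For independent $V_i$, conditioning on all the $V_j$ with $j\ne i$ thus bounds the probability of (5.4) by

$$\sum_{i=1}^d\ \sup_{\|\beta\|=1}Q(\beta'S_{n_i-g};12dR/\delta).$$

This tends to zero uniformly, by Lemma 2 with an exponent in $(\kappa,1/2)$. ∎

**Lemma 5.** *Let Assumption 2 hold in regime (iv), and suppose that there is no stationary solution. Let*

$$N_n(R)=\sup_{x\in\mathbb R}\#\{1\le t\le n:|\Pi_{0,t}x+Y_{0,t}|\le R\}.$$

*Then $EN_n(n)=o(n)$.*

*Proof.* Write $l(x)=\ln(1+|x|)$. We first show that, for every $C>0$,

$$\frac1n\sum_{m=1}^nQ(l(Y_{0,m});C)\to0. \tag{5.5}$$

For each $m$, choose any interval of length $C$, and let $E_m$ be the event that it contains $l(Y_{0,m})$. For fixed $j$, the law of $(\Pi_{m,m+j},Y_{m,m+j})$ does not depend on $m$. Lemma 1 therefore shows that

$$P\big(\big|l(Y_{0,m+j})-l(Y_{0,m})-\ln|\Pi_{m,m+j}|\big|>1\big)$$

tends to zero in Cesàro mean over $m$. Up to this error, $P(E_m\cap E_{m+j})\le Q(L_j;2C+2)$. By the Cauchy–Schwarz inequality, for every $H$,

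$$\limsup_n\Big(\frac1n\sum_{m\le n}P(E_m)\Big)^2\le\limsup_n\frac1n\sum_{m\le n}E\Big(\frac1H\sum_{j=1}^HI_{E_{m+j}}\Big)^2\le\frac1H+\frac2H\sum_{j=1}^HQ(L_j;2C+2).$$

Since $L_j/\sqrt j$ has a non-degenerate normal limit, the right side vanishes as $H\to\infty$. This proves (5.5).

Let $F_m$ be the event that some solution has $|X_0|\le n$ and $|X_m|\le n$. By stationarity,

$$EN_n(n)^2\le n+2n\sum_{m\le n}P(F_m).$$

It remains to show that the last sum is $o(n)$.

Fix $\delta>0$. Choose $K$ so that, with probability above $1-\delta$, $W(i/K)<\min\{0,W(1)\}$ for some $0<i<K$. Choose $g$ so that $\alpha(g)\le\alpha_*$, where $\alpha_*$ is given by Lemma 3 for two real variables, complexity 2 and error $\delta/K$.

Let $\delta n\le m\le n$ and $t_i=\lfloor im/K\rfloor$. By the invariance principle, for large $n$ and with probability at least $1-\delta$, one of the dates $t=t_i$ satisfies

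$$|\Pi_{0,t}|\le1/n\quad\text{and}\quad|\Pi_{t+g,m}|\ge n.$$

On $F_m$, the solution near such a date is almost determined both by the past and by the future:

$$|X_t-Y_{0,t}|\le1,\qquad|X_{t+g}-V|\le1,\qquad V=-Y_{t+g,m}/\Pi_{t+g,m}.$$

It follows that

$$|l(Y_{0,t})-l(V)|\le2\ln2+\big|\ln|\Pi_{t,t+g}|\big|+l(Y_{t,t+g}).$$

The law of the right side does not depend on $t$. Choose $C$ which it exceeds with probability at most $\delta/K$. Since $Y_{0,t}$ is $\mathcal F_1^t$-measurable and $V$ is $\mathcal F_{t+g}^\infty$-measurable, Lemma 3 yields

$$P(F_m)\le3\delta+\sum_{0<i<K}Q(l(Y_{0,t_i});2C).$$

Each map $m\mapsto t_i$ is at most $K$-to-one. Hence (5.5) gives $\limsup_nn^{-1}\sum_{m\le n}P(F_m)\le4\delta$. ∎

The last two lemmas turn convergence in mean into almost sure convergence. The first uses a maximality argument of the kind used to extract expanders and local spectral gaps (see Marrakchi, 2018).

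**Lemma 6.** *Let $0<\lambda<1$ and $\alpha(g)\le\lambda^2/2$. There are increasing events $B_m\in\mathcal F_{-m}^m$, $m\ge g$, with $P(B_m)\le2\alpha(g)/\lambda$, such that*

$$P\big((E\cap F)\setminus B_m\big)\le\lambda\,(P(E)+P(F)) \tag{5.6}$$

*whenever $E\in\mathcal F_{-m}^0$, $F\in\mathcal F_g^m$ and $P(E)+P(F)\le\lambda$.*

*Proof.* For a pair $(E,F)\in\mathcal F_{-m}^0\times\mathcal F_g^m$, write $w=P(E)+P(F)$. Call the pair *heavy* if $w\le2\lambda$ and $P(E\cap F)\ge\lambda w$. A heavy pair satisfies

$$\lambda w\le w^2/4+\alpha(g)\le\lambda w/2+\alpha(g),$$

so in fact $w\le2\alpha(g)/\lambda\le\lambda$.

Increasing limits of heavy pairs are heavy. By exhaustion, every heavy pair is thus contained in one which is maximal up to null sets. Starting from $(\emptyset,\emptyset)$, choose for each $m$ a maximal heavy pair $(B_m^-,B_m^+)$ containing the previous one. Let $B_m=B_m^-\cup B_m^+$.

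Suppose that $(E,F)$ violates (5.6). The pair $(B_m^-\cup E,B_m^+\cup F)$ has $w\le2\lambda$, and its intersection contains the disjoint events $B_m^-\cap B_m^+$ and $(E\cap F)\setminus B_m$. It is therefore heavy. It is also strictly larger than $(B_m^-,B_m^+)$, a contradiction. ∎

**Lemma 7.** *Let the driving sequence be strictly stationary and strongly mixing. Let $N_n(R)\in[0,n]$ be $\mathcal F_1^n$-measurable and non-decreasing in $R$, with*

$$N_{m+n}(R)\le N_m(R)+N_n(R)\circ\theta^m.$$

*If $EN_n(n^\kappa)=o(n)$ for all $\kappa\in(0,1/2)$, then $N_n(n^\kappa)=o(n)$ a.s. for all $\kappa\in(0,1/2)$.*

*Proof.* Fix $0<\kappa<\kappa'<1/2$. Let $\ell_k=\lceil2^{k\kappa/\kappa'}\rceil$ and $f_k=N_{\ell_k}(\ell_k^{\kappa'})/\ell_k$, so that $0\le f_k\le1$ and $Ef_k\to0$. Cutting the sample into blocks of length $\ell_k$, and averaging over the $\ell_k$ possible offsets, we get

$$N_n(n^\kappa)\le2\ell_k+\sum_{0\le t<2^k}f_k\circ\theta^t,\qquad 2^{k-1}<n\le2^k. \tag{5.7}$$

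Put $M=784$ and $\lambda=1/(96M^2)$. Fix $\delta>0$ and $g$ with $\alpha(g)\le\lambda^2/2$. Take the events $B_m$ of Lemma 6, and let $B$ be their union. Consider $k$ so large that $\ell_k\ge4g$ and $Ef_k\le\delta\lambda/2$. For $j\ge0$, let $m_j=M^j\ell_k$ and

$$Z_j=\Big(\frac1{m_j}\sum_{0\le t<m_j}\big(f_k-\delta-2M\,I_{B_{m_j}}\big)\circ\theta^t\Big)^+.$$

By Markov's inequality, $P(Z_j>0)\le\lambda/2$. We claim that

$$\|Z_{j+1}\|_2\le\tfrac12\|Z_j\|_2. \tag{5.8}$$

Write $m=m_j$ and $U_i=Z_j\circ\theta^{im}$ for $0\le i<M$. Then $U_i$ is $\mathcal F_{(i-1)m}^{(i+2)m}$-measurable. Since $B_m\subset B_{Mm}$, we have $Z_{j+1}\le M^{-1}\sum_iU_i$.

Call a date $t$ *bad* if $I_{B_{Mm}}\circ\theta^t=1$. On $G=\{Z_{j+1}>0\}$, fewer than $m/2$ dates in $[0,Mm)$ are bad. Let $i+4\le i'<M$, and consider the dates $t$ with $(i+2)m\le t\le(i+3)m-g$. There are at least $3m/4$ of them, so on $G$ at least a third of them are not bad.

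For each such $t$, $U_i$ is $\mathcal F_{t-Mm}^t$-measurable and $U_{i'}$ is $\mathcal F_{t+g}^{t+Mm}$-measurable. Apply (5.6), shifted by $t$, and average over these dates. For $z>0$ this gives

$$P\big(G\cap\{U_i>z\}\cap\{U_{i'}>z\}\big)\le6\lambda\,P(Z_j>z).$$

Integrating against $2z\,dz$, we obtain $\|I_G\min(U_i,U_{i'})\|_2\le\sqrt{6\lambda}\,\|Z_j\|_2$.

At most seven indices lie within distance 3 of an index maximising $U_i$. Therefore

$$\sum_iU_i\le7\max_iU_i+\sum_{i'\ge i+4}\min(U_i,U_{i'}),$$

where the last sum is over pairs. Since $\|\max_iU_i\|_2\le M^{1/2}\|Z_j\|_2$, it follows that

$$\|Z_{j+1}\|_2\le\big(7M^{-1/2}+M\sqrt{6\lambda}\big)\|Z_j\|_2,$$

which is (5.8).

As $Z_0\le1$, we conclude that $EZ_j^2\le4^{-j}$, whatever the value of $k$. Let $j(k)$ be the least $j$ with $m_j\ge2^k$. It grows linearly in $k$, so $\sum_kEZ_{j(k)}^2<\infty$, and $Z_{j(k)}\to0$ a.s. The ergodic theorem, applied to the fixed event $B$, now gives

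$$\limsup_k\frac1{m_{j(k)}}\sum_{0\le t<m_{j(k)}}f_k\circ\theta^t\le\delta+2MP(B)\quad\text{a.s.}$$

Since $m_{j(k)}\le M2^k$, inequality (5.7) yields

$$\limsup_nN_n(n^\kappa)/n\le2M\big(\delta+4M\alpha(g)/\lambda\big)\quad\text{a.s.}$$

Let $\delta\to0$ and $g\to\infty$. ∎

## 6. Proofs

We repeatedly use the following consequence of the ergodic theorem. If $\{u_t\}$ is strictly stationary, then almost surely, for every sequence $R_T\to\infty$,

$$\#\{t\le T:\|u_t\|>R_T\}=o(T). \tag{6.1}$$

**Proof of Theorem 1.** Project $X_t$ onto $\mathcal C^\perp$. The projected increments satisfy Assumption 1 and have cointegration rank zero. The counts $N_n(R)$ of Lemma 4 are subadditive, because a change of time origin is absorbed by the intercept. The intercept also absorbs $X_0$. The theorem follows from Lemmas 4 and 7. ∎

**Proof of Theorem 2.** On $\mathcal S$, (6.1) with $R_T=v_T^{1/4}$ gives $D_T\to1$, and hence $\underline D_T\to1$.

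Suppose next that there is no stationary solution, so that regime (iii) or (iv) holds. By Assumption 3, $D_T\to0$ will follow from

$$\#\{t\le T:|X_t|\le T^\kappa\}=o(T)\quad\text{a.s., for all }\kappa\in(0,1/2). \tag{6.2}$$

In regime (iv), the counts of Lemma 5 are subadditive, so Lemmas 5 and 7 give (6.2).

In regime (iii) with $\varphi=1$, Lemma 1 shows that the partial sums of $e_t$ are not tight. Either $r=0$, and Theorem 1 gives (6.2), or (2.2) holds with $\mu\ne0$, and (6.1) gives (6.2).

If $\varphi=-1$, the sequences $X_{2t}$ and $X_{2t+1}$ have increments $e_{2t}-e_{2t-1}$ and $e_{2t+1}-e_{2t}$. These two sequences of increments are stationary and strongly mixing, with the same law. If their partial sums were tight, so would be $Y_{0,t}$, contrary to Lemma 1. The preceding argument thus applies to the even and odd dates separately.

Finally, suppose that a stationary solution exists. By (2.1), $P(\mathcal S)=1$ in regimes (i) and (iii). In the other two regimes, $X_0\ne\bar X_0$ off $\mathcal S$. In regime (ii), $|\Pi_{0,t}|$ grows exponentially, so (2.1) and (6.1) give $D_T\to0$ off $\mathcal S$.

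In regime (iv), fix $\delta\in(0,1)$ and let

$$G_j=\{W(s)\ge2^{j/2}\text{ for all }\delta2^j\le s\le2^j\}.$$

These events have a common positive probability, and Brownian scaling is ergodic. Hence the set of $j$ for which $G_j$ occurs a.s. has a positive density. For all large $T$, it therefore contains some $j$ with $n=2^j\in[T^{1/2},T]$. For this $n$ we have $|\Pi_{0,t}|\ge\exp(\sigma n^{1/2}/2)$ whenever $\delta n\le t\le n$. By (2.1) and (6.1), $D_n\le\delta+o(1)$ off $\mathcal S$. As $\delta$ is arbitrary, $\underline D_T\to0$ there. ∎

**Proof of Theorem 3.** Apply (2.2) to an orthonormal basis of $\mathcal C$. The projection of $X_t$ onto $\mathcal C$ is then a linear trend plus a stationary vector $u_t$. For all unit vectors $\beta\in\mathcal C$,

$$D_T(\beta)\ge\frac1T\sum_{t=1}^T\frac{v_T}{v_T+\|u_t\|^2}\to1\quad\text{a.s.}$$

Thus $\hat r_T\ge r$ eventually.

Now let $\beta$ be any unit vector with $D_T(\beta)>1/2$, and let $\beta_\perp$ be its projection onto $\mathcal C^\perp$. A residual larger than $2v_T^{1/2}$ contributes less than $1/5$ to the sum in $D_T(\beta)$. Hence $\beta'X_t$ is within $2v_T^{1/2}$ of some linear trend at more than $3T/8$ dates. By (6.1), $\beta_\perp'X_t$ is within $3v_T^{1/2}$ of a linear trend at more than $T/4$ dates, once $T$ exceeds a random threshold which does not depend on $\beta$.

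Theorem 1 then forces $\|\beta_\perp\|\le3v_T^{1/2}T^{-\kappa}$ for all large $T$, uniformly in $\beta$. For $\kappa$ close to $1/2$, this bound tends to zero. Hence $\widehat{\mathcal C}_T\cap\mathcal C^\perp=\{0\}$ eventually, which gives $\hat r_T\le r$. ∎

**Proof of Theorem 4.** Part (b) follows from Theorem 3, which also gives $P(\hat r_T=1)\to0$ under $H_0^*$. For part (a), it remains to find the limit law of $p(\Delta)$.

If $x$ has entry $1$ in position $i$, entry $-1$ in position $j$ and zeros elsewhere, then $\Lambda(x)=|i-j|$. Hence only the identity and the reversal can leave $\Lambda$ invariant, and both do. There are thus $K!/2$ distinct quadratic forms $\Lambda\circ\pi$. Let $\mathcal Q$ be the set of their non-zero differences. If no $q\in\mathcal Q$ vanishes at $x$, then $p(\pi x)$ takes each value $2j/K!$ for exactly two permutations $\pi$.

Fix $g$, let $V_i=X_{im}-X_{(i-1)m+g}$, and let $\tilde V$ have i.i.d. components with the law of $V_1$. By Lemma 2, $Q(\tilde V_1;R)\to0$ for every $R$. By induction on the number of variables, $P(q(\tilde V)=0)\to0$ for every non-zero polynomial $q$. By exchangeability, $p(\tilde V)$ therefore has the stated uniform limit.

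We next show that $p(\tilde V)$ is stable under bounded perturbations. Let $q\in\mathcal Q$, and condition on all coordinates but the $i$-th. Where $q(\tilde V)\ne0$, the ratio $|\partial_iq(\tilde V)/q(\tilde V)|$ is at most the sum of the reciprocal distances from $\tilde V_i$ to the complex roots of $q$ in that coordinate. There are at most two roots, so this ratio tends to zero in probability. Also $\|\nabla q(\tilde V)\|\to\infty$ in probability, because $\nabla q$ is a non-zero linear map. Consequently, for every $H$, with probability tending to one $\tilde V$ belongs to

$$\Gamma_H=\{x:\ q(x)^2>H(1+\|\nabla q(x)\|^2)\text{ for all }q\in\mathcal Q\}.$$

The indicators of $\Gamma_H$ and of $\{p=2j/K!\}$ have complexity depending on $K$ only. Given $\delta>0$, Lemma 3 lets us choose $g$ so that their expectations under $V$ and $\tilde V$ differ by at most $\delta$, for all $H$ and $T$.

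Now $h=\Delta-V=O_P(1)$, and $q(V+h)-q(V)=h'\nabla q(V)+q(h)$. Taking $H$ large, we see that $q(\Delta)$ and $q(V)$ have the same sign for all $q\in\mathcal Q$, with probability at least $1-2\delta-o(1)$. On that event $p(\Delta)=p(V)$. Thus

$$\limsup_T\big|P(p(\Delta)=2j/K!)-2/K!\big|\le3\delta,$$

which proves (a).

For (c), note that $p$ is invariant under changes of location and scale, and locally constant outside a Lebesgue null set. Hence $p(\Delta)$ converges in distribution to $p(x)$, where $x_i=J_c(i/K)-J_c((i-1)/K)$. As $K\to\infty$, we have $\sum_i(x_i-\bar x)^2\to1$ and $\max_i|x_i-\bar x|\to0$ in probability.

Under these two conditions, the partial sums of a random permutation of the $x_i-\bar x$ converge to a Brownian bridge (Billingsley, 1968, Theorem 24.1). Thus the permutation law of $\Lambda/K$ converges in probability to the law of $\int_0^1(W(s)-sW(1))^2ds$. Meanwhile $\Lambda(x)/K\to\int_0^1(J_c(s)-sJ_c(1))^2ds$ a.s. Both limit laws are continuous, and (c) follows. ∎

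**Proof of Theorem 5.** Suppose that such rules exist. Let $u^{(1)},u^{(2)},\dots$ be independent centred stationary Gaussian sequences with autocovariances $\rho_j^{|h|}$, where $0<\rho_j<1$. Set

$$X_t^{(k)}=\sum_{j\le k}\big(u_t^{(j)}-u_0^{(j)}\big).$$

The increments of $u^{(j)}$ have variance $2(1-\rho_j)$, and their absolute autocovariances sum to $4(1-\rho_j)$.

We choose the $\rho_j$ inductively. Each $X^{(k)}$ has $r=1$, so there is $T_k>T_{k-1}$ such that $P(\delta_{T_k}=1)\ge3/4$ under $X^{(k)}$. The first $T_k$ increments of $X^{(k)}$ have a non-singular covariance matrix. Hence there is $\epsilon_k>0$ such that changing each entry of this matrix by at most $\epsilon_k$ changes the Gaussian law by at most $1/4$ in total variation. We require

$$2(1-\rho_j)\le2^{-j}\min\{1,\epsilon_1,\dots,\epsilon_{j-1}\}.$$

The limit $X^{(\infty)}$ then has stationary Gaussian increments with absolutely summable autocovariances. Under it, $P(\delta_{T_k}=1)\ge1/2$ for every $k$. However, $\operatorname{Var}X_t^{(\infty)}=2\sum_j(1-\rho_j^t)\to\infty$, so $r=0$. This is a contradiction. ∎
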